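# How Large Must Hilbert Clusters Be? The Price of Contiguity in Load-Distance Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `Ripple` algorithm for load-distance balancing assigns users to servers within clusters that are contiguous along Hilbert's curve. We ask how large such clusters must be, and whether another indexing of the servers does better. We consider $k\to\infty$ identical servers on a square grid, Euclidean network delay, congestion delay $L^p$ at load $L$, and a Poisson workload of uniform users and fixed-size peaks. For an approximation ratio $\alpha>1$, let $a=\alpha^{2+1/p}$. We prove that the necessary and sufficient size of the largest Hilbert cluster is $k^{\max(2-a,\,1-a/4,\,0)+o(1)}$, with high probability. For linear congestion, this is polynomial in $k$ exactly when $\alpha<4^{1/3}$. The best possible exponent over all indexings that are fixed before the users arrive is $\max(1-a/2,0)$. We also construct a single indexing that is within twice this exponent for every $\alpha$, and show that the factor two is optimal. If clusters need not follow a fixed indexing, $O(\log^2k)$ servers per cluster suffice.

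## 1 Introduction

A user of a geographically distributed service is delayed both by its distance from its server and by the load on that server. Bortnikov, Cidon and Keidar [2] introduced *load-distance balancing*, the problem of minimizing the largest such delay. Their distributed algorithm, `Ripple`, partitions the servers into clusters and solves the problem within each cluster. A cluster's leader collects all of its data, so the cluster size measures the algorithm's locality.

`Ripple` lists the servers along Hilbert's space-filling curve and only forms clusters that are intervals of this list. Every cluster then has at most two neighbors, which makes merging simple. In simulations on grids of up to 1024 servers, with slack factor $\varepsilon=0.5$, the largest cluster appeared to grow logarithmically with the network's size.

However, the curve only guarantees that servers with close indices are close in the plane. A congestion peak needs the converse, since it should be shared by all the servers around it. This suggests a question: *how large must contiguous clusters be, even if they are chosen optimally, and is Hilbert's curve the right indexing?*

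We answer it asymptotically, for a Poisson version of the workload simulated in [2] (Section 3). We first relate the cost of a clustering to the shape of its clusters around the peaks (Section 4). We then determine the exact growth exponent for Hilbert's curve (Section 5). With linear congestion, it is positive whenever $\alpha<4^{1/3}\approx1.587$. At $\alpha=1.5$, some cluster must contain $k^{5/32-o(1)}$ servers.

Section 6 presents two better indexings, termed `Bands` and `Frames`, together with lower bounds that hold for all indexings. Table 1 summarizes the results.

| Clusters are intervals of | Exponent of the largest cluster's size | Zero when ($p=1$) |
|---|---|---|
| Hilbert's curve | exactly $\max(2-a,\ 1-a/4,\ 0)$ | $\alpha\ge4^{1/3}$ |
| `Frames`, one indexing for all $\alpha$ | at most $\max(2-a,\ 0)$ | $\alpha\ge2^{1/3}$ |
| an indexing tuned to $\alpha$ | infimum is exactly $\max(1-a/2,\ 0)$ | $\alpha\ge2^{1/3}$ |
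| no fixed indexing | $0$, with size $O(\log^2k)$ | $\alpha>1$ |

Table 1: **Cluster sizes for an $\alpha$-approximation in the model of Section 3, where $a=\alpha^{2+1/p}$.**

## 2 Related Work

Load-distance balancing, the centralized 2-approximation `BFlow`, and `Ripple` appear in [2]; see also the conference version [3]. The approximability of the centralized problem was studied further in [4]. The evidence in [2] for small clusters is experimental, and we are not aware of an earlier analysis of cluster sizes under random workloads.

The locality of space-filling curves has been measured in several ways. Niedermeier, Reinhardt and Sanders [8] bound the distance between cells with close indices. In the converse direction, Asano et al. [1] and Haverkort [6] count the short curve sections needed to cover a range, and show that three is optimal for broad classes of recursive curves. Xu and Tirthapura [10] bound the index gaps between neighboring cells from below. Xu, Nguyen and Tirthapura [11] show that Hilbert's curve can be far from optimal for range queries.

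These measures do not determine our exponents. In our problem, a bad location matters only if such locations are numerous enough to catch a large peak. Moreover, the intervals may be chosen after the peaks are known.

We borrow three ideas. Summing an isoperimetric inequality over index intervals is a standard device for grid numberings (see Mitchison and Durbin [7]). `Frames` adapts George's nested dissection [5]. Our Poisson tail estimates are of the kind used for scan statistics (e.g., [9]).

## 3 Problem Definition and System Model

### 3.1 The Contiguous Clustering Problem

Let $k=m^2$, where $m$ is a power of two. The square $\Omega=[0,m]^2$ is divided into unit cells, with a server at the center of each. A user's *home* is the server of its cell. The network delay is $D(u,s)=\kappa|u-s|$, and the congestion delay at load $L$ is $\delta(L)=L^p$, for constants $\kappa,p>0$. The simulations in [2] use $p=1$.

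Our results hold for each of two cost measures. The *delay cost* of an assignment is the maximum of $D+\delta$ over all users. The *threshold cost* is the maximum of $\max(D,\delta)$, which is the quantity that `BFlow` minimizes by binary search. Fix either measure, and let $\mathrm{OPT}$ be its minimum.

A *clustering* is a partition of the servers. Its cost is the least cost of an assignment that keeps every user in the cluster of its home. It is *$\alpha$-approximate* if this cost is at most $\alpha\cdot\mathrm{OPT}$.

An *indexing* $\phi$ is a numbering of the servers by $1,\dots,k$, one for each $k$, that does not depend on the users. Let $M_\phi(\alpha)$ be the least $M$ such that some $\alpha$-approximate clustering consists of intervals of $\phi$ with at most $M$ servers each. The intervals may depend on the users.

We write *whp* for "with probability tending to 1 as $k\to\infty$". An indexing has *exponent at most* $\beta$ if $M_\phi(\alpha)\le k^{\beta'}$ whp for every $\beta'>\beta$. It has *exponent at least* $\beta$ if $M_\phi(\alpha)>k^{\beta'}$ whp for every $\beta'<\beta$.

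### 3.2 Workload Model

Peak centers form a Poisson process of intensity $\nu>0$ in the plane. Each peak consists of $b\ge1$ users, displaced from its center by independent vectors from a fixed distribution, e.g., a normal one. Background users form an independent Poisson process of intensity $\nu_0\ge0$. Users outside $\Omega$ are discarded. The case $b=1$ is the uniform workload. All these parameters, as well as $\alpha>1$, are constants.

We use the notation
$$q=2+\frac1p,\qquad a=\alpha^q,\qquad \gamma=1-\frac2q,\qquad N=\frac b\gamma\cdot\frac{\ln k}{\ln\ln k},$$
and four length scales,
$$h=N^{1/q},\qquad r=\frac h{\ln\ln k},\qquad R=\lceil h\ln\ln k\rceil,\qquad T=\lceil\ln k\rceil .$$
Thus $1\ll r\ll h\ll R\ll T$, and both $r^2$ and $R^2$ equal $(\ln k)^{1-\gamma+o(1)}$.

Let $f(x)=\max(1-x,0)^{1/p}$ for the delay cost, and let $f$ be the indicator of $[0,1]$ for the threshold cost. A server whose farthest user is at distance $x$ meets cost $\Delta$ exactly when its load is at most $\Delta^{1/p}f(\kappa x/\Delta)$. The integral of this capacity over the plane is a constant times $\Delta^q$.

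For a constant $t>0$, let $\Delta_t$ be the cost at which this integral equals $tN$, and let $g_t(x)$ be the corresponding capacity. Then
$$\Delta_t=t^{1/q}\Delta_1=\Theta(h),\qquad \Delta_a=\alpha\Delta_1 .$$
Set $g_t(x)=g_t(0)$ for $x<0$. The function $f$ is bounded, monotone and compactly supported. Hence, Riemann sums over the infinite lattice of cell centers give, uniformly in $x$ and for any $\xi=o(h)$,
$$\sum_s g_t(|s-x|)=tN+o(N),\qquad \sum_s\big[g_t(|s-x|-\xi)-g_t(|s-x|+\xi)\big]=o(N).\tag{1}$$

## 4 The Cost of a Clustering

This section states three lemmas, which are proved in Appendix A, and uses them to compute the optimal cost. The first lemma bounds the congestion around a given set.

Let $n(x)$ be the number of users within distance $R$ of a point $x$. A point is *near* a set $X$ if it is within distance $T$ of $X$. The set is *$z$-light* if $n(x)\le zN$ at every point near it. It has *extent* $z$ if it can be covered by $k^{z+o(1)}$ unit discs. For example, $\Omega$ has extent $1$, its boundary has extent $1/2$, and its corners have extent $0$.

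**Lemma 1** *Fix $z\ge0$ and $\eta>0$, and let $J=\lceil3/\eta\rceil$. All sets below are independent of the users.*

1. *A set of extent $z$ is whp $(z+\eta)$-light.*
2. *Consider $O(k^2)$ tuples, each consisting of $J$ sets at pairwise distance at least $3T$. If all these sets have extent $z$, uniformly, then whp every tuple has a $(z+\eta)$-light member.*

The second lemma gives a sufficient condition for a low cost. A user *has angle* $\theta$ in a clustering if its home is the apex of a circular sector of radius $R$ and opening $2\pi\theta$ that lies in $\Omega$ and contains only servers of the user's cluster.

**Lemma 2** *Fix $0<t'<t$, and let $k$ be large. If every user $u$ has an angle $\theta_u\ge1/8$ such that $n(u)\le t'\theta_uN$, then the clustering has cost at most $\Delta_t$.*

The third lemma gives an obstruction. Fix $t$, and let $x$ be a server at distance at least $R$ from the boundary of $\Omega$. The *share* at $x$ of a set $C$ of servers is
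$$\sigma_x(C)=\sum_{s\in C}g_t(|s-x|)\Big/\sum_s g_t(|s-x|).$$
Given an indexing, we call $x$ *$(t,\theta,M)$-split* if every interval of at most $3M$ servers has share at most $\theta$ at $x$.

**Lemma 3** *Fix $t,\theta>0$ and $z>\theta t$. If at least $k^{z-o(1)}$ servers are $(t,\theta,M)$-split, then whp every clustering into intervals of at most $M$ servers has cost greater than $\Delta_t$.*

Most of our clusterings consist of rectangles, for which Lemma 2 takes a simple form.

**Corollary 1** *Fix $t>\max(1,2z_1,4z_0)$. Whp, every clustering into rectangles of side lengths at least $T$, with $z_1$-light sides and $z_0$-light corners, has cost at most $\Delta_t$.*

**Proof:** Every user has angle $1/4$. A user that is not near a corner of its rectangle has angle $1/2$, and a user that is not near a side has angle $1$. By Lemma 1, $\Omega$ is whp $(1+\eta)$-light for any fixed $\eta>0$. Apply Lemma 2. □

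**Theorem 1** *$\mathrm{OPT}/\Delta_1\to1$ in probability.*

**Proof:** Corollary 1, applied to the single rectangle $\Omega$ with $z_1=1/2+\eta$ and $z_0=\eta$, gives $\mathrm{OPT}\le\Delta_t$ whp for every $t>1$. Lemma 3 with $M=k$ and $\theta=z=1$ gives $\mathrm{OPT}>\Delta_t$ whp for every $t<1$. □

Consequently, whp, a cost of at most $\Delta_t$ for a fixed $t<a$ is $\alpha$-approximate, and a cost above $\Delta_t$ for a fixed $t>a$ is not.

## 5 Clusters along Hilbert's Curve

### 5.1 Overview

An *aligned square* is a square obtained from $\Omega$ by repeated division into quadrants. Every aligned square is an interval of Hilbert's curve, so it is natural to use aligned squares of about $k^\beta$ servers as clusters.

Their sides have extent $1-\beta/2$, and therefore meet congestion of about $(1-\beta/2)N$ users. These users can reach only half of the surrounding capacity. The corners meet congestion of about $(1-\beta)N$ users, which can reach only a quarter of it. We thus need $2-\beta\le a$ and $4-4\beta\le a$. The next theorem shows that no other choice of intervals does better.

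### 5.2 Detailed Analysis

**Theorem 2** *In the model of Section 3, Hilbert's indexing has exponent exactly*
$$\beta_H=\max\left(2-a,\ 1-\frac a4,\ 0\right).$$

**Proof:** For the upper bound, fix $\beta\in(\beta_H,1)$, and partition $\Omega$ into aligned squares of $\Theta(k^\beta)$ servers. By Lemma 1, whp their sides are $(1-\beta/2+\eta)$-light and their corners are $(1-\beta+\eta)$-light. Since $\max(1,2-\beta,4-4\beta)<a$, Corollary 1 applies with some $t<a$ when $\eta$ is small.

For the lower bound, fix $0<\beta<\beta_H$ and let $M=\lfloor k^\beta\rfloor$. Let $\ell$ be the least power of two with $\ell^2>3M$. In each aligned square of side $8\ell$, the curve visits the 64 subsquares of side $\ell$ in the $8\times8$ Hilbert order, up to symmetry. In the standard orientation, counting from zero, the subsquares at positions
$$(3,1),\quad(3,2),\quad(4,2),\quad(4,1)$$
have numbers $6$, $9$, $54$ and $57$. They share a vertex, and no two of them are consecutive. An interval of at most $3M<\ell^2$ servers therefore meets at most one of them.

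Since $\ell\gg h$, the following holds for every fixed $t$ and all large $k$.

1. A server whose cell touches the common vertex is $(t,\theta,M)$-split for any fixed $\theta>1/4$. There are $\Theta(k^{1-\beta})$ such servers in $\Omega$.
2. A server whose cell touches the middle third of the side shared by subsquares $6$ and $57$ is $(t,\theta,M)$-split for any fixed $\theta>1/2$. There are $\Theta(k^{1-\beta/2})$ such servers in $\Omega$.

As $0<\beta<\beta_H$, either $1-\beta>a/4$ or $1-\beta/2>a/2$. In both cases, Lemma 3 applies with some $t>a$. □

### 5.3 Implications for Ripple

`Ripple` terminates with a clustering into Hilbert intervals. Its cost is at most $1+\varepsilon$ times the cost that its local procedure attains for the users of a most expensive cluster when all servers are available [2, Appendix B].

Suppose that the local procedure is exact for the measure by which clusters are compared. This holds for an optimal solver under the delay cost, and for `BFlow` under the threshold cost. The final clustering is then $(1+\varepsilon)$-approximate, and Theorem 2 yields the following.

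**Corollary 2** *In the model of Section 3 with $p=1$, let `Ripple` use a local procedure that is exact for its cost measure. For every fixed $0<\varepsilon<4^{1/3}-1\approx0.587$, it whp forms a cluster of size polynomial in $k$. For $\varepsilon=0.5$, this size is at least $k^{5/32-o(1)}$.*

If `Ripple` instead compares the delay costs of `BFlow`'s assignments, its final delay cost is at most $2(1+\varepsilon)$ times the optimal threshold cost. For $p=1$, the integrals of the two functions $f$ over the plane are $\pi/3$ and $\pi$. By Theorem 1, the optimal threshold cost is thus asymptotically $3^{-1/3}$ times the optimal delay cost. For this variant, Theorem 2 gives polynomial clusters when $\varepsilon<(3/2)^{1/3}-1\approx0.145$. We make no claim about it for larger $\varepsilon$.

## 6 Better Indexings

### 6.1 Bands: an Indexing Tuned to the Approximation Ratio

Hilbert's curve fixes cluster boundaries in both directions in advance. `Bands` fixes only the horizontal ones, which leaves the vertical ones free to avoid the peaks.

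For $0<\beta\le1/2$, `Bands`$(\beta)$ divides $\Omega$ into horizontal bands whose common height is a power of two of order $k^\beta$. It numbers the servers band by band, and within each band column by column.

**Theorem 3** *In the model of Section 3, if $\max(1-a/2,0)<\beta\le1/2$, then* `Bands`$(\beta)$ *has exponent at most $\beta$.*

**Proof:** Fix a small $\eta>0$, and let $J=\lceil3/\eta\rceil$. The *candidates* in a band are its vertical cross-sections at multiples of $4T$ that are at least $4T$ from both ends. Group them into runs of $2J$ consecutive candidates, and ignore an incomplete last run.

A candidate has extent $\beta$, and its pair of endpoints has extent $0$. Apply Lemma 1(2) to all $J$-element subsets of all runs. Whp, in every run, fewer than $J$ candidates fail to be $(\beta+\eta)$-light, and fewer than $J$ fail to have $\eta$-light endpoints. In each run, cut at a candidate that has both properties. The resulting rectangles are intervals of $O(k^\beta T)$ servers.

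The band boundaries, together with the boundary of $\Omega$, have extent $1-\beta$. The corners of the bands have extent $1/2-\beta$. Since $\beta\le1/2$, whp all sides of the rectangles are $(1-\beta+\eta)$-light, and all corners are $(1/2-\beta+\eta)$-light. As $\max(1,2-2\beta,2-4\beta)<a$, Corollary 1 completes the proof. □

In particular, the plain column-by-column order, which is a single band, has exponent at most $1/2$ for every $\alpha>1$. It beats Hilbert's curve whenever $a<2$.

If the horizontal cuts may also depend on the users, the polynomial growth disappears.

**Theorem 4** *In the model of Section 3, for every $\alpha>1$ there is whp an $\alpha$-approximate clustering into rectangles of $O(\log^2k)$ servers.*

**Proof:** Apply the same selection to the horizontal cross-sections of $\Omega$. This gives bands of height $\Theta(T)$, with $(1/2+\eta)$-light sides and $\eta$-light corners.

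Only $O(k)$ different bands can arise, and their vertical cross-sections have extent $0$. By Lemma 1(2), whp every one of these bands can be cut into pieces of width $\Theta(T)$ along $\eta$-light segments. Apply Corollary 1 with $z_1=1/2+\eta$ and $z_0=\eta$. □

### 6.2 Frames: One Indexing for All Approximation Ratios

`Frames` is recursive, like Hilbert's curve. It rounds the corners of the aligned squares and separates the squares by thin walls, so that no unavoidable corners remain inside $\Omega$.

Consider the aligned squares of side at least $T^4$. Let $Q$ be such a square at depth $j$, so that its side is $m/2^j$ and $j\le T$. We define three regions.

- The *core* of $Q$ is the closed square obtained by removing a margin of width $(j+2)T$.
- The *island* of $Q$ is the set of points within distance $T$ of its core. As an exception, the island of $\Omega$ is $\Omega$ itself.
- If $Q$ is not at the last depth, its *wall* is its island minus the islands of its four quadrants.

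The islands of the quadrants lie in the core of $Q$, and are at least $4T$ apart.

`Frames` numbers an island by first listing the servers of its wall in increasing order of $x+y$, and then numbering the four smaller islands recursively. Ties, and islands at the last depth, are ordered arbitrarily.

**Theorem 5** *In the model of Section 3,* `Frames` *has exponent at most $\max(2-a,0)$ for every $\alpha>1$.*

**Proof:** Fix $\max(2-a,0)<\beta<1$ and a small $\eta>0$. Choose a depth $j_0\ge1$ at which aligned squares have $\Theta(k^\beta)$ servers. Every island of depth $j_0$ becomes a cluster. The remaining servers lie in walls of smaller depth, which we cut as follows.

The wall of $Q$ lies within distance $O(T^2)$ of the sides and midlines of $Q$. Call the corners, side midpoints and center of $Q$ its *junctions*. Beyond distance $O(T^2)$ from the junctions, the wall consists of axis-parallel strips of width at least $T$.

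A *candidate* is the intersection of the wall with a line $x+y=c$ that meets $Q$, where $c$ is a multiple of $10T$ and the line is at least $T^3$ from every junction. Candidates have extent $0$ and are more than $3T$ apart. By Lemma 1(2), whp every run of $J=\lceil3/\eta\rceil$ consecutive candidates contains an $\eta$-light one, and we cut there. The resulting pieces are intervals of polylogarithmic size.

We next show that every point of a wall or an island lies in a disc of radius $T/3$ contained in that wall or island, unless it is near a corner of $\Omega$. For islands, this is immediate. For a point of a wall, there are three cases.

1. The point is outside the core. The disc fits between the core and the boundary of the island.
2. The point is within $T/3$ of a smaller island. Move the disc's center $T/3$ from the point, along the outward normal of that convex island. The disc avoids that island and stays within distance $T$ of it, so it lies in the wall.
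3. Otherwise, center the disc at the point.

Since $R=o(T)$, every point of such a disc is the apex of a sector of radius $R$ and opening $\pi-o(1)$ inside the disc.

Let $X$ be the union of the walls of depth below $j_0$ and the boundaries of the islands of depth $j_0$. It has extent $1-\beta/2$. Whp, every user $u$ falls under one of the following cases.

1. The user lies in a wall, and is near a cut of that wall or near a corner of $\Omega$. Cuts cross the strips at $45^\circ$, so $u$ has angle $1/8$. Also, $n(u)\le\eta N$.
2. Otherwise, if $u$ is near $X$, it has angle $1/2-o(1)$, and $n(u)\le(1-\beta/2+\eta)N$.
3. Otherwise, $u$ has angle $1$, and $n(u)\le(1+\eta)N$.

Here a user is counted as lying in the region that contains its home. Since $\max(1,2-\beta)<a$, Lemma 2 applies with some $t<a$ when $\eta$ is small. □

### 6.3 Optimality

The following theorem is proved in Appendix B. It assumes nothing about the indexing, such as continuity or recursive structure.

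**Theorem 6** *In the model of Section 3:*

1. *Every indexing has exponent at least $1-a/2$.*
2. *There are no indexing and constant $c<2$ such that the exponent is at most $c(1-a/2)$ for all $a\in(1,2)$.*

The first part shows that `Bands` approaches the best exponent for a given $\alpha$. The second shows that the factor two lost by `Frames` is unavoidable when one indexing serves all $\alpha$.

## 7 Conclusion

We determined the price of contiguous clusters for load-distance balancing on a grid with a Poisson workload. With linear congestion, every fixed indexing needs polynomially large clusters for ratios below $2^{1/3}$. Hilbert's curve needs them for all ratios below $4^{1/3}$, whereas `Frames` attains the optimal threshold. The whole polynomial cost comes from fixing the indexing in advance.

These results are asymptotic, and the optimal delay grows very slowly with $k$. They rule out logarithmic growth in the range of Corollary 2, but do not predict the measurements of [2] at $k\le1024$. Our upper bounds show that good clusterings exist. Whether `Ripple`'s merging rule finds equally small ones remains open.

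## References

[1] T. Asano, D. Ranjan, T. Roos, E. Welzl, and P. Widmayer. Space-Filling Curves and Their Use in the Design of Geometric Data Structures. *Theoretical Computer Science*, 1997.

[2] E. Bortnikov, I. Cidon, and I. Keidar. Scalable Load-Distance Balancing in Large Networks. *CCIT Report 587, Technion*, 2006.

[3] E. Bortnikov, I. Cidon, and I. Keidar. Scalable Load-Distance Balancing. *DISC*, 2007.

[4] E. Bortnikov, S. Khuller, J. Li, Y. Mansour, and J. Naor. The Load-Distance Balancing Problem. *Networks*, 2012.

[5] A. George. Nested Dissection of a Regular Finite Element Mesh. *SIAM J. Numerical Analysis*, 1973.

[6] H. Haverkort. Recursive Tilings and Space-Filling Curves with Little Fragmentation. *arXiv:1002.1843*, 2010.

[7] G. Mitchison and R. Durbin. Optimal Numberings of an $N\times N$ Array. *SIAM J. Algebraic and Discrete Methods*, 1986.

[8] R. Niedermeier, K. Reinhardt, and P. Sanders. Towards Optimal Locality in Mesh-Indexings. *Fundamentals of Computation Theory*, 1997.

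[9] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[10] P. Xu and S. Tirthapura. A Lower Bound on Proximity Preservation by Space Filling Curves. *IEEE IPDPS*, 2012.

[11] P. Xu, C. Nguyen, and S. Tirthapura. Onion Curve: A Space Filling Curve with Near-Optimal Clustering. *arXiv:1801.07399*, 2018.

## A Proofs of the Cost Estimates

We begin with tail bounds for the workload. Call a peak *compact* if all of its users fall in one cell. Some disc of radius $1/4$ has positive probability under the displacement distribution. Hence, the numbers of compact peaks in the cells are independent Poisson variables with a common constant mean $\mu_0>0$.

**Lemma 4** *Fix $y>0$.*

1. *A set of area $O(R^2)$ contains at least $yN$ users with probability at most $k^{-y+o(1)}$.*
2. *A union of $\Theta(r^2)$ cells contains at least $yN$ users of compact peaks with probability at least $k^{-y-o(1)}$.*
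3. *A single cell contains at least $\gamma yN$ users of compact peaks with probability at least $k^{-y-o(1)}$.*

**Proof:** A Poisson variable $Z$ of mean $\mu$ satisfies, for every integer $j\ge1$,
$$e^{-\mu}(\mu/j)^j\le\Pr[Z\ge j]\le(e\mu/j)^j .$$
Let $j=\lceil yN/b\rceil$ and $\mu=(\ln k)^{1-\gamma+o(1)}$. Then $\mu=o(\ln k)$ and $\ln(j/\mu)=(\gamma+o(1))\ln\ln k$, so both bounds equal $k^{-y+o(1)}$. This proves the second claim.

For the first claim, count the peaks that have a user in the set, together with the background users in it. This count is Poisson, with mean at most $\nu_0+b\nu$ times the area. It must be at least $j$ if the set contains $yN$ users.

For the third claim, take $\mu=\mu_0$ and $j=\lceil\gamma yN/b\rceil$. Now $\ln(j/\mu)=(1+o(1))\ln\ln k$, and the lower bound is again $k^{-y+o(1)}$. □

**Proof of Lemma 1:** Consider a constant number $i$ of sets of extent $z$, at pairwise distance at least $3T$. Suppose that none is $(z+\eta)$-light. Then each set has a lattice point within distance $T+1$, whose disc of radius $R+1$ contains more than $(z+\eta)N$ users. These $i$ discs are disjoint, because $R=o(T)$.

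There are $k^{iz+o(1)}$ choices of the discs. By Lemma 4(1), the union of a given choice contains $i(z+\eta)N$ users with probability at most $k^{-i(z+\eta)+o(1)}$. So the probability that none of the sets is light is at most $k^{-i\eta+o(1)}$. The first claim is the case $i=1$. The second follows from the case $i=J$ and a union bound. □

**Proof of Lemma 2:** Divide $\Omega$ into aligned *tiles* of side $\tau=\Theta(h^{3/4})$. Fix a cluster, and call a tile *full* if all of its servers belong to the cluster. Partition the cluster's users into *groups* according to their tiles, and choose a user $u_G$ in each group $G$.

For a group $G$ and a full tile $Y$, let $c(G,Y)=\lfloor g_t(d)\rfloor$, where $d$ is the largest distance between a point of $Y$ and a point of $G$'s tile. A server of $Y$ that is dedicated to $G$ can take any $c(G,Y)$ of its users at cost at most $\Delta_t$. Define
$$A_G=\tau^2\sum_{Y\text{ full}}c(G,Y).$$

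All tiles inside the sector of $u_G$ are full, and the integral of $g_t$ over this sector is $\theta_{u_G}tN$. Since $\tau=o(h)$, passing from the integral to the sum over tiles loses $o(N)$. Rounding down loses $O(h^2)=o(N)$. Hence, for a constant $\eta>0$,
$$A_G\ge\theta_{u_G}tN-o(N)\ge(1+\eta)\,n(u_G).$$

In every full tile $Y$ with $c(G,Y)>0$, dedicate $\lceil\tau^2|G|/A_G\rceil$ servers to $G$. By the definition of $A_G$, these servers together can take all of $G$.

It remains to check that no tile runs out of servers. A tile is requested by $O(h^2/\tau^2)=o(\tau^2)$ groups. Let $n_Y$ be the total number of users in these groups. They are all within distance $O(h)<R$ of one another, so each of the groups has $A_G\ge(1+\eta)n_Y$. The tile is therefore asked for at most
$$\frac{\tau^2}{1+\eta}+o(\tau^2)\le\tau^2$$
servers. □

**Proof of Lemma 3:** Fix $y$ with $\theta t<y<z$. Choose $k^{z-o(1)}$ split servers at pairwise distance at least $R$.

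Cut the indexing into *blocks* of $M$ consecutive servers, the last one possibly shorter. For a block $P$, let $P^+$ be its union with the adjacent blocks. Every interval of at most $M$ servers that meets $P$ is contained in $P^+$.

Let $K=\lceil3/(\gamma\theta)\rceil$. For each chosen server $x$, consider the servers within distance $r$ of $x$. There are two cases.

1. They meet at most $K$ blocks. Some block $P$ contains at least a $1/K$ fraction of them. Let $A_x$ be the union of the cells of these servers of $P$. Since $x$ is split, $\sigma_x(P^+)\le\theta$. Say that $x$ is *hit* if $A_x$ contains at least $yN$ users of compact peaks.
2. They meet more than $K$ blocks. Every server lies in at most three sets $P^+$, so one of these blocks has $\sigma_x(P^+)\le3/K\le\gamma\theta$. Let $A_x$ be the cell of one server of $P$ within distance $r$ of $x$. Say that $x$ is *hit* if $A_x$ contains at least $\gamma yN$ users of compact peaks.

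The sets $A_x$ are disjoint and do not depend on the users. By Lemma 4, the chosen servers are hit independently, each with probability at least $k^{-y-o(1)}$. Since $y<z$, whp some $x$ is hit.

In any clustering into intervals of at most $M$ servers, the users in $A_x$ must be served within $P^+$. They are within distance $r+1=o(h)$ of $x$. By (1), at cost $\Delta_t$ the servers of $P^+$ can take at most $\sigma_x(P^+)\,tN+o(N)$ of them. Since $\theta t<y$, this is too few in both cases. □

## B Lower Bounds for Arbitrary Indexings

In this section, we prove Theorem 6. We smooth the indexing by taking local medians. We then show that the medians must have many large jumps, and that every large jump is close to a split server.

Fix an indexing $\phi$. Let $\Gamma$ be the grid graph on the servers at distance at least $3R$ from the boundary of $\Omega$. Its side is $m'=m-O(R)$. For $x\in\Gamma$, let $B_x$ be the square of $(2R+1)^2$ servers centered at $x$, and let $\psi(x)$ be the median of their indices. The *gap* of an edge $xx'$ is $|\psi(x)-\psi(x')|$. Let $E(y)$ be the number of edges with gap greater than $y$.

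**Lemma 5** *Fix $\zeta<1$. For every integer $1\le H\le k^\zeta$,*
$$\sum_{e}\min(\mathrm{gap}(e),H)\ge k^{1-o(1)}\sqrt H .$$

**Proof:** A set $A$ of at most $m'^2/4$ vertices has at least $\sqrt{|A|}$ boundary edges. Indeed, it meets at least $\sqrt{|A|}$ rows or at least that many columns, say rows. If no row is contained in $A$, each row that it meets has a boundary edge. Otherwise, $A$ meets every column and contains at most $m'/4$ columns, which gives $3m'/4\ge\sqrt{|A|}$ boundary edges.

For every integer $i$, let $A_i=\{x:i<\psi(x)\le i+H\}$. The value $\psi(x)$ is the index of a server in $B_x$, so $\psi$ takes each value at most $(2R+1)^2$ times. Hence, $|A_i|\le(2R+1)^2H\le m'^2/4$ for large $k$, and the number of boundary edges of $A_i$ is at least
$$\sqrt{|A_i|}\ge\frac{|A_i|}{(2R+1)\sqrt H}.$$
Every vertex lies in exactly $H$ of the sets $A_i$. Every edge $e$ lies on the boundary of exactly $2\min(\mathrm{gap}(e),H)$ of them. Summing over $i$ proves the lemma. □

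**Lemma 6** *Fix $\alpha>1$ and $\beta>0$. Suppose that $\Pr[M_\phi(\alpha)\le k^\beta]$ is bounded away from zero along an infinite sequence of values of $k$. Then $E(Tk^\beta)\le k^{a/2+o(1)}$ along this sequence.*

**Proof:** Fix $t>a$, $\theta>1/2$ and $z>\theta t$, and let $M=\lfloor k^\beta\rfloor$. By Lemma 3 and Theorem 1, fewer than $k^z$ servers are $(t,\theta,M)$-split, for all large $k$ in the sequence.

Suppose that $B_x$ contains no split server. Then every $v\in B_x$ has an interval $I_v$ of at most $3M$ servers with $\sigma_v(I_v)>\theta$. By (1), the shares of any set at adjacent servers $v,v'$ differ by $o(1)$. So $I_v$ and $I_{v'}$ both have share above $1/2$ at $v$, and they intersect. Consequently, all the intervals $I_v$ lie in one interval $I$ of length $O(RM)$, which is at most $Tk^\beta$.

By symmetry, every server $s$ satisfies $\sum_{v\in B_x}\sigma_v(\{s\})\le1$. This sum vanishes unless $s$ is within distance $O(h)$ of $B_x$. Therefore,
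$$\theta|B_x|\le\sum_{v\in B_x}\sigma_v(I)\le|I\cap B_x|+O(hR)=|I\cap B_x|+o(|B_x|).$$
It follows that $I$ contains more than half of $B_x$, and more than half of $B_{x'}$ for every neighbor $x'$ of $x$. Both medians then lie in $I$, so the gap of $xx'$ is at most $Tk^\beta$.

Thus, every edge with a larger gap is within distance $O(R)$ of a split server, and $E(Tk^\beta)=O(R^2k^z)$. Finally, $z$ can be taken arbitrarily close to $a/2$. □

**Proof of Theorem 6:**

1. The claim is trivial for $a\ge2$. Otherwise, fix $0<\beta<1-a/2$, and suppose that $\Pr[M_\phi(\alpha)\le k^\beta]$ does not tend to zero. Pass to a sequence along which it is bounded away from zero. Choose $\beta'$ with $\beta<\beta'<1-a/2$, and let $H=\lfloor k^{2\beta'}\rfloor$. Since $a>1$, we have $2\beta'<1$. The graph $\Gamma$ has at most $2k$ edges, so Lemmas 5 and 6 give
$$k^{1+\beta'-o(1)}\le 2k\cdot Tk^\beta+H\cdot E(Tk^\beta)\le k^{1+\beta+o(1)}+k^{2\beta'+a/2+o(1)} .$$
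Both $1+\beta$ and $2\beta'+a/2$ are smaller than $1+\beta'$, a contradiction.

2. Suppose that such an indexing and constant exist. By increasing $c$, we may assume that $1<c<2$, and that $M_\phi(\alpha)\le k^{c(1-a/2)}$ whp for every $a\in(1,2)$. For a fixed $\beta\in(0,1/2]$, apply Lemma 6 with $a=2(1-\beta/c)$, which lies in $(1,2)$. This gives
$$E(Tk^\beta)\le k^{1-\beta/c+o(1)} .$$
The function $\psi$ does not depend on $a$, so these bounds can be combined. Let $H=\sqrt k$, and let $\eta=1/(2K)$ for a large integer $K$. Classifying the edges by the thresholds $Tk^{i\eta}$, for $1\le i\le K$, we obtain
$$\sum_e\min(\mathrm{gap}(e),H)\le2k\cdot Tk^\eta+\sum_{i=1}^{K}Tk^{(i+1)\eta}E(Tk^{i\eta})\le k^{1+\eta+(1-1/c)/2+o(1)} .$$
By Lemma 5, the left side is at least $k^{5/4-o(1)}$. Since $c<2$, we have $(1-1/c)/2<1/4$, which is a contradiction for large $K$. □
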